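\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\sys}{\textsc{Seed-Fed}}
\newcommand{\src}{\textsc{D$^2$P-Fed}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{\sys: The Exact Noise Cost of Collusion in\\ Unbiased Differentially Private Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much noise private aggregation needs when clients share independent random seeds and some of them collude with the server.
We consider unbiased protocols that give the R\'enyi guarantee of the Gaussian mechanism against honest-but-curious, computationally unbounded coalitions.
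With one message per client, the optimal ratio of the error to that of a trusted server is the value of an explicit linear program.
This holds for every family of coalitions and every seed pattern that includes the pairwise seeds of secure aggregation.
For $t$ colluders among $n$ clients and seeds shared by at most $g\ge2$ clients, the ratio is $1$ exactly when $t<\min(g,n/2)$.
In that case one message can add a single hidden copy of any noise on a finite abelian group, up to arbitrarily small statistical error.
Pairwise seeds alone lower the ratio for a colluding fraction $\tau<1/2$ from $1/(1-\tau)$ to $1/(1-3\tau^2+2\tau^3)$ as $n\to\infty$, and no further.
With interaction, the optimal ratio is the Lov\'asz number of the intersection graph of the possible honest sets, which can be polynomially smaller than the one-message optimum.
Our protocols are not communication-efficient and do not handle dropouts.
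\end{abstract}

\section{Introduction}

In federated learning (FL), a server repeatedly sums updates held by many clients.
Differential privacy (DP) requires the sum to carry noise that the adversary does not know.
A trusted server would draw that noise once. Without such a server the clients must produce it, and some of them may tell the server everything they know.

The usual solution has each client add independent noise under secure aggregation \citep{cpsgd,truex,ddg,skellam}.
This has two costs. The noise must split into independent pieces, and with $t$ colluders among $n$ clients its variance must grow by a factor $n/(n-t)$.

\src{} \citep{d2p} takes a different route.
Its clients derive one discrete Gaussian sample from a common seed, which the authors propose to take from the secure aggregation protocol.
The noise is then exactly that of a trusted server, but a single colluding client can reveal all of it.
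Between private coins and one common seed lie many other ways of sharing seeds, including the pairwise seeds of secure aggregation.
\emph{Given the available seeds and the coalitions to be resisted, what is the least noise that any protocol can add?}

In this paper, we answer this question exactly for unbiased, information-theoretically private protocols, in the model of Section~\ref{sec:model}.
The answer for one message per client rests on a simple condition.
A set of seeds \emph{protects} a set of honest clients if one of the seeds is held only by honest clients and none is held only by colluders.
We show that a set of seeds can generate any prescribed finite noise and hide it whenever this condition holds (Theorem~\ref{thm:sampler}).
Our protocol \sys{} weights such sets by a linear program (Theorem~\ref{thm:upper}), and no one-message protocol does better (Theorem~\ref{thm:lower}).
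With interaction, the linear program is replaced by the Lov\'asz number (Theorem~\ref{thm:theta}).
Table~\ref{tab:main} lists the consequences for coalitions of a fixed size.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lcc}
\hline
Resources & $t<n/2$ & $t\ge n/2$\\
\hline
One message, private coins, ideal aggregator or shuffler & $n/h$ & $n/h$\\
One message, pairwise seeds & $\big(\frac hn+\frac{th(h-t)}{n(n-1)(n-2)}\big)^{-1}$ & $n/h$\\
One message, seeds for pairs and for groups of $t+1$ & $1$ & $n/h$\\
Any seeds, any number of rounds & $1$ & $n/h$\\
\hline
\end{tabular}
\caption{Optimal mean squared error relative to a trusted server, with $t$ colluders and $h=n-t$ honest clients, $n\ge3$.}
\label{tab:main}
\end{table}

\section{Related Work}

Distributed noise generation goes back to \citet{odo}.
With interaction and an honest majority, general multiparty computation \citep{bgw} can sample one hidden copy of the noise.
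For $t<n/3$, a non-interactive version follows by combining replicated seeds \citep{cdi} with cubic randomizing polynomials \citep{ik}.
Theorem~\ref{thm:sampler} reaches $t<n/2$, and it applies to general seed patterns and coalitions.

Correlated noise is another way to approach central accuracy \citep{gopa,pathegama}.
\citet{cordp} find the best correlated Gaussian scheme with linear decoding under collusion and dropouts.
We optimize over all protocols, and the optimal ones use their seeds nonlinearly.

The closest lower bounds are those of \citet{bno}, \citet{css} and especially \citet{trust}.
The last of these studies clients who trust their neighbors in a graph, and places the optimal pure-DP error between a packing number and a fractional domination number.
Our lower bounds start from the Hammersley--Chapman--Robbins argument, which \citet{nt} applied to unbiased central mechanisms.
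We combine it with the Hoeffding decomposition and with the rectangle property of protocols.
The fact that colluders can rerun their own part of a non-interactive protocol is well known \citep{hlp}.

Our main tool, Theorem~\ref{thm:enc}, is a statistical form of the quadratic multiparty randomized encodings of \citet{abt}.
\citet{aikp} construct these with perfect privacy against two thirds of the parties, whereas we need privacy against all parties but one.
We build a leaky primitive and amplify it in the manner of \citet{dks}.
\citet{shuffle} obtained statistical encodings of all functions in the related additive model, with privacy against the evaluator.

\section{Background and Notation}
\label{sec:model}

We write $[n]=\{1,\dots,n\}$ and $(a)_j=a(a-1)\cdots(a-j+1)$. Two distributions are \emph{$\eta$-close} if their total variation distance is at most $\eta$.

\paragraph{Aggregation.}
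Client $i$ holds $x_i\in\R^d$ with $\|x_i\|_2\le1$, and the server outputs $\hat S$.
A protocol is \emph{unbiased} if $\E\hat S=\sum_ix_i$ on all inputs.

\paragraph{Seeds \& Communication.}
A \emph{seed pattern} $\cE$ is a family of nonempty subsets of $[n]$ that contains all singletons.
For each $e\in\cE$, the clients in $e$ hold a seed $K_e$. Singleton seeds are private coins.
There is also a public seed $K_0$, which includes the server's coins.
The seeds are mutually independent, independent of the inputs, and as long as needed.

In a \emph{one-message} protocol, each client sends the server one function of its input and its seeds.
An \emph{interactive} protocol has finitely many rounds and may use private channels between all parties.
Seeds and messages take values in standard Borel spaces.

\paragraph{Threat Model \& Differential Privacy.}
A nonempty family $\cH$ of nonempty subsets of $[n]$ lists the possible sets of honest clients.
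When $H$ is honest, the server and all other clients pool what they know, but they follow the protocol.
Their \emph{view} $V_H(x)$ consists of $K_0$, the seeds $K_e$ with $e\not\subseteq H$, and all messages that they send or receive.
We ask for the R\'enyi DP (RDP) guarantee of the Gaussian mechanism with scale $\sigma$ \citep{mironov}.

\begin{definition}[Privacy and overhead]
\label{def:priv}
A protocol is \emph{$\sigma$-private for $\cH$} if, for every $H\in\cH$, every $i\in H$, and all inputs $x,x'$ that differ only at $i$,
\[
D_\alpha\big(V_H(x)\,\|\,V_H(x')\big)\le\frac{\alpha\|x_i-x_i'\|_2^2}{2\sigma^2}\qquad\text{for all }\alpha>1 .
\]
Its \emph{overhead} is $\sup_x\E\|\hat S-\sum_ix_i\|_2^2/(d\sigma^2)$.
The \emph{optimal overhead} of a class of protocols is the infimum over its unbiased $\sigma$-private members.
\end{definition}

A trusted server adding $N(0,\sigma^2I)$ has overhead $1$. We verify privacy with the following standard estimate.

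\begin{lemma}[Curvature bound]
\label{lem:curv}
Let $f$ be a smooth positive density on the line or a circle, and let $\kappa(f)=\sup\,(-(\log f)'')$. Then
\[
\int f(z)^\alpha f(z+\Delta)^{1-\alpha}dz\le\exp\big(\kappa(f)\,\alpha(\alpha-1)\Delta^2/2\big).
\]
A mixture of translates of $f$ has $\kappa$ at most $\kappa(f)$.
\end{lemma}

\begin{proof}
The function $\log f(z)+\kappa(f)z^2/2$ is convex.
The point $z$ is the average of $z-(\alpha-1)\Delta$ and $z+\Delta$ with weights $1/\alpha$ and $1-1/\alpha$.
So the integrand is at most $f(z-(\alpha-1)\Delta)$ times the stated exponential.
The last claim holds because mixtures of log-convex functions are log-convex.
\end{proof}

\section{Hidden Noise Mechanism}

In this section, we show how seeds can generate one copy of a noise that the colluders cannot see.

\begin{definition}[Protection]
A family $\cF\subseteq\cE$ \emph{protects} $H\subseteq[n]$ if some $e\in\cF$ is contained in $H$ and every $e\in\cF$ meets $H$.
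\end{definition}

The first condition gives the noise a secret source. The second stops the colluders from redrawing a seed on their own and averaging the noise away.
For example, the three pairwise seeds of three clients protect $H$ exactly when two or more of those clients are in $H$.
The common seed of \src{} protects only $H=[n]$.

The difficulty is that the noise depends on many seeds while each client sees only a few.
We first show that any function can be revealed by messages that each depend on two sources.

\begin{theorem}[Pairwise encoding]
\label{thm:enc}
Let $m\ge3$ owners hold inputs $v_1,\dots,v_m$ from finite sets. Let $f$ be any function of $v$, and let $\eta>0$.
There are independent finite random strings $\rho_1,\dots,\rho_m$ and messages $M_{ab}=M_{ab}(v_a,\rho_a,v_b,\rho_b)$, $a<b$, with these properties.
\begin{enumerate}
\item[(i)] The messages always determine $f(v)$.
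\item[(ii)] For each owner $a$ there is a simulator which, for every $v$, receives $f(v)$ and $(v_b)_{b\ne a}$ and produces a sample that is $\eta$-close to the joint law of $(\rho_b)_{b\ne a}$ and all messages.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:enc}. Its central case is a product of three bits.
The product of two bits agrees with an affine function after any one of the four input pairs is excluded.
The owners prepare many trials for each exclusion. They unlock the trials at rates chosen so that every valid exclusion is almost certainly available and the invalid one is almost certainly not.

\begin{theorem}[One hidden copy of any noise]
\label{thm:sampler}
Suppose that $\cE$ contains all pairs, and let $\emptyset\ne\cF\subseteq\cE$.
Let $\mu$ be a distribution with rational probabilities on a finite abelian group $G$, and let $\eta>0$.
There is a one-message protocol without inputs in which client $i$ computes a share $s_i\in G$ from its seeds and the server computes a correction $s_0\in G$, such that $Z=s_0+\sum_is_i$ has law exactly $\mu$.
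For every $H$ protected by $\cF$, the law of $(V_H,Z)$ is $\eta$-close to the product of its marginals.
\end{theorem}

The proof is in Appendix~\ref{app:sampler}.
To aggregate inputs $x_i\in G$, client $i$ also sends $x_i+s_i$, hidden by uniform pairwise masks that cancel in the sum \citep{secagg}.
The honest uploads are then uniform subject to their sum. That sum is determined by $\sum_ix_i+Z$ and by what the colluders already know. This gives the following.

\begin{corollary}[Simulating a trusted server]
\label{cor:sim}
In the setting of Theorem~\ref{thm:sampler}, one message per client lets the server compute $\sum_ix_i+Z$.
For every protected $H$, the view can be simulated within distance $\eta$ from this value and the colluders' inputs.
\end{corollary}

For $t<n/2$, the groups of $t+1$ clients protect every set of $n-t$ clients.
Taking $\mu$ to be a rational approximation of the discrete Gaussian modulo $q$, we recover the single noise sample of \src, now hidden from every minority of clients.
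The noise does not have to be divisible in any sense.

\section{\sys: Algorithm and Privacy Analysis}

When no single family of seeds protects every honest set, we combine several. Define
\begin{equation}
\label{eq:lp}
\lambda(\cE,\cH)=\min\Big\{\sum_{\cF\subseteq\cE}w_\cF\ :\ w\ge0,\quad\sum_{\cF\text{ protects }H}w_\cF\ge1\ \text{ for all }H\in\cH\Big\}.
\end{equation}
The program is feasible because $\cE$ contains the singletons.

\subsection{Algorithm}

\sys{} treats the coordinates independently, so we describe it for $d=1$.
Fix an optimal $w$ with $m$ nonzero weights, a scale $\sigma_1>\sigma$, a small $s>0$ and a large $R$.
Set $q=2(n+ns+mR)+1$ and $\pi=q^{-3}$. Arithmetic is on the circle $\R/q\Z$.

\medskip
\noindent\textbf{Algorithm 1: \sys{} protocol.}
\begin{enumerate}
\item \textbf{Hidden noise.} For each $\cF$ with $w_\cF>0$, run Theorem~\ref{thm:sampler} on fresh parts of the seeds.
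Its noise $Z_\cF$ has an even law, supported on a fine grid in $[-R,R]$, that approximates $N(0,w_\cF\sigma_1^2)$ clipped to $[-R,R]$.
The grid lies in a finite subgroup of the circle.
\item \textbf{Backup noise.} Client $i$ privately draws $B_i$.
With probability $1-\pi$ it uses a fixed smooth even density supported on $[-s,s]$. Otherwise $B_i$ is uniform on the circle.
\item \textbf{Upload.} Together with its messages from Step 1, client $i$ sends the sum of $x_i$, $B_i$, its shares, and uniform pairwise masks that cancel across clients.
\item \textbf{Decoding.} The server adds the uploads and the corrections, takes the representative $Y\in[-q/2,q/2)$, and outputs $\hat S=Y/(1-\pi)^n$.
\end{enumerate}

\subsection{Privacy Analysis}

The samplers in Step 1 have a small statistical error. The backup noise absorbs it, so the final RDP guarantee has no failure probability.
The proof is in Appendix~\ref{app:upper}.

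\begin{theorem}[RDP and error of \sys]
\label{thm:upper}
Suppose that $\cE$ contains all pairs. For all $\cH$, $d$, $\sigma$ and $\gamma>0$, the parameters can be chosen so that \sys{} is unbiased, is $\sigma$-private for $\cH$, and has overhead at most $\lambda(\cE,\cH)+\gamma$.
\end{theorem}

\paragraph{Remark 1: Comparison with independent noise.}
Independent noise corresponds to allowing only the families $\cF=\{\{i\}\}$ in \eqref{eq:lp}.
Adding a pairwise seed directly to the sum is worse than adding a private coin, since either holder can reveal it.
The gain comes from noise that depends jointly on several seeds.

\section{Optimality \& Utility Analysis}

\subsection{One Message per Client}

\begin{theorem}[One-message optimum]
\label{thm:lower}
For every $\cE$ and $\cH$, each unbiased one-message protocol that is $\sigma$-private for $\cH$ has overhead at least $\lambda(\cE,\cH)$.
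If $\cE$ contains all pairs, the optimal one-message overhead is therefore exactly $\lambda(\cE,\cH)$.

The lower bound also holds when the messages pass through an ideal aggregator or shuffler, so that the view contains only the sum or the multiset of the honest messages.
\end{theorem}

The proof is in Appendix~\ref{app:lower}.
The variances in the Hoeffding decomposition of the output, divided by $\sigma^2$, form a feasible solution of \eqref{eq:lp}.

Suppose that seeds are used only to implement an ideal aggregator. Then $\cE$ consists of singletons, and \eqref{eq:lp} becomes the fractional hitting set program for $\cH$.
Independent Gaussian noise attains its value. With a shuffler, the clients can first split their noisy values into additive shares \citep{ikos}, and Appendix~\ref{app:lower} gives the details.
So the standard method is optimal as long as secure aggregation is a black box.

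\subsection{Interactive Protocols}

Let $\vartheta(\cH)$ be the least value of $\|c\|^2$ over vectors $c$ and unit vectors $(u_H)_{H\in\cH}$ in a Euclidean space such that
\begin{equation}
\label{eq:theta}
\langle c,u_H\rangle\ge1\ \text{ for all }H,\qquad\langle u_H,u_{H'}\rangle=0\ \text{ whenever }H\cap H'=\emptyset .
\end{equation}
This is the number introduced by \citet{lovasz}, for the graph on $\cH$ in which intersecting sets are adjacent.

\begin{theorem}[Interactive optimum]
\label{thm:theta}
For every $\cE$ and $\cH$, the optimal overhead of interactive protocols is exactly $\vartheta(\cH)$.
If $\cE$ contains $\cH$ and all pairs, this value is approached with two uploads per client and one server broadcast between them.
\end{theorem}

The proof is in Appendix~\ref{app:theta}.
In the protocol, each possible honest set holds one noise variable.
The first upload performs rejection sampling, after which these variables are nearly Gaussian with precision matrix close to $(\langle u_H,u_{H'}\rangle)$.

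\paragraph{Remark 1: Ordinary RDP.}
Both lower bounds use only the order $\alpha=2$.
Suppose we know only that $D_2\le\epsilon$ when one honest input changes from zero to a unit vector.
The proofs then give mean squared error at least $d\lambda/(e^\epsilon-1)$ and $d\vartheta/(e^\epsilon-1)$, respectively.
Our protocols approach $d\lambda/\epsilon$ and $d\vartheta/\epsilon$, so they remain optimal up to a factor $1+O(\epsilon)$ for $\epsilon\le1$.

\paragraph{Remark 2: Trust graphs.}
The lower bounds need privacy for just one chosen client in each $H$.
Take $\cH$ to be the closed neighborhoods of a graph. Theorem~\ref{thm:theta} then solves the unbiased R\'enyi version, with a public output, of the aggregation problem of \citet{trust}.

\section{Evaluation}

We now evaluate the two formulas analytically.

\subsection{Overhead vs.\ Number of Colluders}

\begin{theorem}[Coalitions of fixed size]
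\label{thm:threshold}
Let $n\ge3$, and let $\cH$ consist of all sets of $h=n-t\ge1$ clients.
Let $\lambda_g$ be the value of \eqref{eq:lp} when $\cE$ consists of all groups of at most $g$ clients.
\begin{enumerate}
\item[(a)] $\lambda_1=n/h$. If $t\ge n/2$, then $\lambda_g=\vartheta(\cH)=n/h$ for every $g$.
\item[(b)] If $t<n/2$, then $\displaystyle\frac1{\lambda_2}=\frac hn+\frac{th(h-t)}{n(n-1)(n-2)}$.
\item[(c)] If $g\le t<n/2$ and $r=(t)_g/(h)_g$, then $\lambda_g\ge1+r$ and $1/\lambda_g\ge1-r\,(2+\ln(1/r))$.
\item[(d)] $\lambda_g=1$ if and only if $t<\min(g,n/2)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:threshold}.
In a large cohort with $10\%$ colluders, pairwise seeds reduce the excess variance from $11.1\%$ to $2.9\%$. With one colluder they make it arbitrarily small.
Since $r\le(t/h)^g$, groups of size $O(\log(1/\gamma))$ give overhead $1+\gamma$ for any fixed colluding fraction below one half.
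From one half onward, neither seeds nor interaction improve on independent noise.

\subsection{Overhead vs.\ Trust Structure}

For coalitions of fixed size, the gains are below a factor of two. For other families $\cH$ they can be polynomial.

Let $\cH$ be the lines of a projective plane on $n$ points.
With private coins and an ideal aggregator the overhead is $\Theta(\sqrt n)$, since each point lies on $\Theta(\sqrt n)$ of the $n$ lines.
Any two lines meet, so seeds for pairs and lines give one-message overhead $1$.

Next, take a graph on $N$ vertices without isolated vertices. Let the clients be its edges, and let each honest set consist of the edges at one vertex.
Sets protected by the same $\cF$ intersect pairwise. Hence $\lambda\ge N/\omega$ for \emph{every} seed pattern, where $\omega$ is the clique number.
For the pentagon, the optimum is $5/2$ with one message and $\sqrt5$ with interaction.
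For a uniformly random graph, $\omega=O(\log N)$ and $\vartheta=O(\sqrt N)$ with high probability \citep{juhasz}.
A second upload then lowers the optimal error by a factor $\Omega(n^{1/4}/\log n)$.

\section{Conclusion}

We determined the optimal noise for unbiased private aggregation under collusion.
It is a linear program for one message when pairwise seeds are available, and the Lov\'asz number with interaction.
The lower bounds concern independent seeds and unbounded adversaries, so they do not cover a trusted dealer or public-key constructions.
The protocols have large messages. Reaching the same error with little communication, and in the presence of dropouts, remains open.

\begin{thebibliography}{99}\small
\bibitem[Agarwal et~al.(2018)]{cpsgd} N.~Agarwal, A.~T. Suresh, F.~Yu, S.~Kumar, and H.~B. McMahan. cpSGD: Communication-efficient and differentially-private distributed SGD. \emph{NeurIPS}, 2018.
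\bibitem[Agarwal et~al.(2021)]{skellam} N.~Agarwal, P.~Kairouz, and Z.~Liu. The Skellam mechanism for differentially private federated learning. arXiv:2110.04995, 2021.
\bibitem[Applebaum et~al.(2018)]{abt} B.~Applebaum, Z.~Brakerski, and R.~Tsabary. Perfect secure computation in two rounds. \emph{TCC}, 2018.
\bibitem[Applebaum et~al.(2022)]{aikp} B.~Applebaum, Y.~Ishai, O.~Karni, and A.~Patra. Quadratic multiparty randomized encodings beyond honest majority and their applications. \emph{CRYPTO}, 2022.
\bibitem[Beimel et~al.(2008)]{bno} A.~Beimel, K.~Nissim, and E.~Omri. Distributed private data analysis: Simultaneously solving how and what. \emph{CRYPTO}, 2008.
\bibitem[Ben-Or et~al.(1988)]{bgw} M.~Ben-Or, S.~Goldwasser, and A.~Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. \emph{STOC}, 1988.
\bibitem[Bitansky et~al.(2025)]{shuffle} N.~Bitansky, S.~Erabelli, R.~Garg, and Y.~Ishai. Shuffling is universal: Statistical additive randomized encodings for all functions. Cryptology ePrint Archive, 2025.
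\bibitem[Bonawitz et~al.(2017)]{secagg} K.~Bonawitz et~al. Practical secure aggregation for privacy-preserving machine learning. \emph{CCS}, 2017.
\bibitem[Chan et~al.(2012)]{css} T.-H.~H. Chan, E.~Shi, and D.~Song. Optimal lower bound for differentially private multi-party aggregation. \emph{ESA}, 2012.
\bibitem[Cramer et~al.(2005)]{cdi} R.~Cramer, I.~Damg{\aa}rd, and Y.~Ishai. Share conversion, pseudorandom secret-sharing and applications to secure computation. \emph{TCC}, 2005.
\bibitem[Damg{\aa}rd et~al.(1999)]{dks} I.~Damg{\aa}rd, J.~Kilian, and L.~Salvail. On the (im)possibility of basing oblivious transfer and bit commitment on weakened security assumptions. \emph{EUROCRYPT}, 1999.
\bibitem[Dwork et~al.(2006)]{odo} C.~Dwork, K.~Kenthapadi, F.~McSherry, I.~Mironov, and M.~Naor. Our data, ourselves: Privacy via distributed noise generation. \emph{EUROCRYPT}, 2006.
\bibitem[Feige et~al.(1994)]{fkn} U.~Feige, J.~Kilian, and M.~Naor. A minimal model for secure computation. \emph{STOC}, 1994.
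\bibitem[Ghazi et~al.(2025)]{trust} B.~Ghazi, R.~Kumar, P.~Manurangsi, and S.~Wang. Differential privacy on trust graphs. \emph{ITCS}, 2025.
\bibitem[Halevi et~al.(2011)]{hlp} S.~Halevi, Y.~Lindell, and B.~Pinkas. Secure computation on the web: Computing without simultaneous interaction. \emph{CRYPTO}, 2011.
\bibitem[Ishai \& Kushilevitz(2002)]{ik} Y.~Ishai and E.~Kushilevitz. Perfect constant-round secure computation via perfect randomizing polynomials. \emph{ICALP}, 2002.
\bibitem[Ishai et~al.(2006)]{ikos} Y.~Ishai, E.~Kushilevitz, R.~Ostrovsky, and A.~Sahai. Cryptography from anonymity. \emph{FOCS}, 2006.
\bibitem[Juh\'asz(1982)]{juhasz} F.~Juh\'asz. The asymptotic behaviour of Lov\'asz' $\vartheta$ function for random graphs. \emph{Combinatorica}, 2, 1982.
\bibitem[Kairouz et~al.(2021)]{ddg} P.~Kairouz, Z.~Liu, and T.~Steinke. The distributed discrete Gaussian mechanism for federated learning with secure aggregation. arXiv:2102.06387, 2021.
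\bibitem[Lov\'asz(1979)]{lovasz} L.~Lov\'asz. On the Shannon capacity of a graph. \emph{IEEE Trans.\ Inf.\ Theory}, 25, 1979.
\bibitem[Mironov(2017)]{mironov} I.~Mironov. R\'enyi differential privacy. \emph{CSF}, 2017.
\bibitem[Nikolov \& Tang(2023)]{nt} A.~Nikolov and H.~Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. arXiv:2301.13850, 2023.
\bibitem[Pathegama et~al.(2026)]{pathegama} M.~Pathegama, S.~Avasarala, V.~R. Cadambe, and J.~Ziani. Local differential privacy with correlated noise achieves central-DP optimal cost. arXiv:2605.30476, 2026.
\bibitem[Sabater et~al.(2022)]{gopa} C.~Sabater, A.~Bellet, and J.~Ramon. An accurate, scalable and verifiable protocol for federated differentially private averaging. \emph{Machine Learning}, 111, 2022.
\bibitem[Truex et~al.(2019)]{truex} S.~Truex et~al. A hybrid approach to privacy-preserving federated learning. \emph{AISec}, 2019.
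\bibitem[Vithana et~al.(2024)]{cordp} S.~Vithana, V.~R. Cadambe, F.~P. Calmon, and H.~Jeong. Correlated privacy mechanisms for differentially private distributed mean estimation. arXiv:2407.03289, 2024.
\bibitem[Wang et~al.(2020)]{d2p} L.~Wang, R.~Jia, and D.~Song. \src: Differentially private federated learning with efficient communication. arXiv:2006.13039, 2020.
\end{thebibliography}

\appendix

\section{Proof for Theorem~\ref{thm:enc}}
\label{app:enc}

Arithmetic on bits is over $\mathbb{F}_2$. A \emph{report} on a bit reveals the bit with probability $1/3$ and is blank otherwise.

\begin{lemma}[Leaky product]
\label{lem:leaky}
Let owners $a=1,2,3$ hold bits $(b_a,z_a)$, and let $L\ge2$ be an integer.
Using independent finite coins for the owners, there are messages $M_{12},M_{13},M_{23}$ that always determine
\[
o=b_1b_2b_3+z_1+z_2+z_3 .
\]
For each $a$, the messages and the other owners' coins can be simulated within distance $1/L$ from $o$, the other owners' bits and, if $a\in\{1,2\}$, a report on $b_a$.
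\end{lemma}

\begin{proof}
For a \emph{type} $\theta\in\mathbb{F}_2^2$, put
\[
A_\theta=(\theta_2+1)b_1,\qquad B_\theta=(\theta_1+1)(b_2+\theta_2+1).
\]
Then $A_\theta+B_\theta=b_1b_2+(b_1+\theta_1+1)(b_2+\theta_2+1)$.
This equals $b_1b_2$ for the three types $\theta\ne(b_1,b_2)$, which we call \emph{valid}.

\emph{Messages.}
There are $L^3$ trials of each type.
In a trial of type $\theta$, owner $a\in\{1,2\}$ sets $u_a=1$ if $b_a\ne\theta_a$. If $b_a=\theta_a$, it sets $u_a=1$ with probability $L^{-2}$ and $u_a=0$ otherwise, independently across trials.
The trial is \emph{unlocked} if $u_1=u_2=1$.
Each owner $a\in\{1,2,3\}$ also draws a fresh uniform bit $r_a$ for each trial.
For every trial, the messages $M_{13}$ and $M_{23}$ contain, respectively,
\[
P=u_1\,(A_\theta b_3+r_3)+r_1,\qquad Q=u_2\,(B_\theta b_3+z_3+r_3)+r_2 .
\]
The message $M_{12}$ selects a uniform valid type and a uniform unlocked trial of that type.
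The selection uses the sum of two uniform elements of a suitable finite cyclic group, one from owner 1 and one from owner 2.
If that type has no unlocked trial, it selects the first trial of type $(b_1+1,b_2+1)$, which is always unlocked.
It names the selected trial and gives $R=r_1+r_2+z_1+z_2$ for it. In that trial, $P+Q+R=o$.

\emph{Privacy of owner 3.}
With probability at least $1-L^3L^{-4}=1-1/L$, no trial of the invalid type is unlocked. Fix coins of owners 1 and 2 for which this holds.
In an unlocked trial, $(P+r_1,Q+r_2)$ is uniform subject to having sum $o+z_1+z_2$.
In any other trial, each of these two bits is zero or uniform, according to $u_1$ and $u_2$.
The trials are independent, and $M_{12}$ is known to the simulator.

\emph{Privacy of owner 1.}
The simulator can compute all bits $Q$.
The pads $r_1$ make the bits $P$ uniform and independent of the selection, and $R=o+P+Q$ in the selected trial.
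It remains to simulate the selection.

A trial of a valid type is unlocked with probability at least $L^{-2}$, so the fallback is used with probability at most $e^{-L}\le1/L$.
Within a type, owner 1's bits $u_1$ are exchangeable.
So, given the type, owner 2's coins and the absence of a fallback, the selected trial is uniform among the trials of that type with $u_2=1$.
Up to distance $1/L$, we may therefore draw a uniform valid type and then such a trial.
A uniform valid type equals $(b_1+1,b_2)$ with probability $1/3$. Otherwise it is $(\theta_1,b_2+1)$ with $\theta_1$ uniform.
This can be sampled from $b_2$ and a report on $b_1$. The argument for owner 2 is symmetric.
\end{proof}

We use the following result of \citet{ik}.
Every function $f$ of finitely many bits has a vector $\hat f(v,y)$ of polynomials over $\mathbb{F}_2$ of total degree at most three such that $\hat f(v,y)$ determines $f(v)$, and its law for uniform $y$ depends only on $f(v)$.

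\begin{proof}[Proof of Theorem~\ref{thm:enc}]
Owner $a$ draws a uniform string $y_a$, and we substitute $y=\sum_ay_a$.
Each coordinate of $\hat f$ becomes a sum of monomials in at most three bits.
By multiplying bits with the same owner and padding with the constant $1$, we write each monomial as $b_1b_2b_3$ with three distinct owners.

Fix an integer $\ell$. Independently for each monomial, the first owner splits $b_1$ into $2^\ell$ uniform additive shares $b_1^{i}$.
For each $i$, the second owner splits $b_2$ afresh into $\ell$ uniform additive shares $b_2^{ij}$. Then
\[
b_1b_2b_3=\sum_{i\le2^\ell}\ \sum_{j\le\ell}b_1^{i}\,b_2^{ij}\,b_3 .
\]
Run Lemma~\ref{lem:leaky} on every term, with fresh uniform pads $z_1,z_2,z_3$.
For each coordinate of $\hat f$, each owner also publishes the sum of its pads for that coordinate, as part of one of its messages.
The outputs and the pad sums add up to $\hat f(v,y)$. This proves (i).

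For (ii), fix an owner $a$, and let $N_0$ be the total number of runs. The simulator carries out the runs that do not involve $a$ by itself.
Given all shares and pads, the runs are independent, so we may replace the others by their simulations at total cost $N_0/L$.
It remains to produce their outputs, the pad sums of $a$, and independent reports on the shares of $a$.

Given all shares, the outputs of the runs involving $a$ are independent and uniform, because of the pads of $a$.
The pad sums of $a$ are determined by these outputs, by $\hat f(v,y)$ and by the other owners' data.

Now consider the reports for one monomial.
If $a$ is its first owner, a share $b_1^i$ escapes all $\ell$ reports with probability $(2/3)^\ell$.
So all shares are revealed with probability at most $\exp(-(4/3)^\ell)$.
If $a$ is the second owner, one of its sharings is fully revealed with probability at most $2^\ell3^{-\ell}$.
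If $a$ is the third owner, there are no reports.
Outside these events, the revealed shares are uniform and independent of $(v,y_1,\dots,y_m)$.

Finally, $y_a$ is uniform, so the law of $\hat f(v,y)$ given the other owners' coins depends only on $f(v)$.
The number of monomials does not depend on $\ell$ or $L$. Choosing $\ell$ large and then $L$ large makes the total error at most $\eta$.
\end{proof}

\section{Proof for Theorem~\ref{thm:sampler}}
\label{app:sampler}

We use the private simultaneous messages protocol of \citet{fkn}.
Two clients hold $u$ and $u'\in\Z_k$ and wish to reveal only the bit string $M(u,u')$.
They share a uniform shift $j_0\in\Z_k$ and uniform pads $(r_j)_{j\in\Z_k}$.
The first sends $(M(u,j-j_0)+r_j)_{j\in\Z_k}$, and the second sends $(u'+j_0,\,r_{u'+j_0})$.
These messages determine $M(u,u')$, and their law depends on nothing else.

\begin{proof}[Proof of Theorem~\ref{thm:sampler}]
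List the sets protected by $\cF$ as $H_1,\dots,H_m$, with repetitions if needed so that $m\ge3$.
Choose $e_a\in\cF$ with $e_a\subseteq H_a$. By the definition of protection,
\begin{equation}
\label{eq:meet}
e_a\cap H_b\ne\emptyset\qquad\text{for all }a,b .
\end{equation}
Write $\mu$ as the law of $\zeta(\omega)$ with $\omega$ uniform in a finite cyclic group.
Owner $a$ has a uniform input $v_a=(\omega_a,g_a)$ with $g_a\in G$. Apply Theorem~\ref{thm:enc} with error $\eta/2$ to
\[
f(v)=\zeta\Big(\sum_a\omega_a\Big)-\sum_ag_a .
\]
Store $(v_a,\rho_a)$ in a fresh part of the seed $K_{e_a}$.
One member of $e_a$ adds $g_a$ to its share, and the server's correction is $s_0=f(v)$. Thus $Z=\zeta(\sum_a\omega_a)$ has law $\mu$.

To deliver $M_{ab}$, use \eqref{eq:meet} to choose clients $i\in e_a\cap H_b$ and $j\in e_b\cap H_a$.
Client $i$ knows $(v_a,\rho_a)$, client $j$ knows $(v_b,\rho_b)$, and both lie in $H_a\cap H_b$.
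If $i=j$, that client sends $M_{ab}$. Otherwise the two reveal it by the protocol above, using a fresh part of $K_{\{i,j\}}$.

Suppose that $H_a$ is honest. Give the adversary all randomness except $(v_a,\rho_a)$ and the shifts and pads used for messages involving $a$.
Everything withheld lies in seeds contained in $H_a$, so this only enlarges the view.
The deliveries involving $a$ can be simulated exactly from the messages $M_{ab}$, and the other deliveries use only known data.
By Theorem~\ref{thm:enc}, for every $v$ the view can be simulated within $\eta/2$ from $f(v)$ and $(v_b)_{b\ne a}$.
These values are independent of $Z$, because $\omega_a$ and $g_a$ are independent and uniform.
So $(V_{H_a},Z)$ is $\eta/2$-close to a product law with second marginal $\mu$, and hence $\eta$-close to the product of its own marginals.
\end{proof}

\section{Proof for Theorem~\ref{thm:upper}}
\label{app:upper}

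\begin{proof}
R\'enyi divergences and squared errors add over independent coordinates, so let $d=1$.
We choose $\sigma_1$ and $s$ first, then $R$, then the grid, and finally the sampler error $\eta$.

\emph{Accuracy.}
With probability $(1-\pi)^n$, no backup noise is uniform. There is then no wrap-around, and $Y=\sum_ix_i+\sum_\cF Z_\cF+\sum_iB_i$ over the reals.
Otherwise $Y$ is uniform on $[-q/2,q/2)$. Hence $\hat S$ is unbiased.
Since $\pi q^2\to0$, its variance is at most $\lambda\sigma_1^2+ns^2+o(1)$ as $R$ grows and the grid is refined.
This is below $(\lambda+\gamma)\sigma^2$ if $\sigma_1$ is close to $\sigma$ and $s$ is small.

\emph{The ideal noise.}
Fix $H\in\cH$ and $i\in H$. Let $Z_H$ be the sum of the $Z_\cF$ for which $\cF$ protects $H$.
Let $\varphi$ be the density of $B_i$, and let $f_H$ be that of $Z_H+B_i$ on the circle.
If the $Z_\cF$ were exactly Gaussian, $Z_H$ would have variance at least $\sigma_1^2$ by \eqref{eq:lp}, and Lemma~\ref{lem:curv} would give $\kappa(f_H)\le\sigma_1^{-2}$.

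Clipping changes $f_H$ and its first two derivatives by $e^{-\Omega(R^2)}$ uniformly, while $f_H\ge q^{-4}$ and $q=O(R)$.
It therefore changes $\kappa(f_H)$ by $o(1)$.
For fixed $R$, weak convergence of the grid laws gives uniform convergence of $f_H$ and its first two derivatives.
We can thus arrange that $\kappa(f_H)<\sigma^{-2}$ for all $H\in\cH$.

\emph{The actual view.}
Let $W$ consist of the views in the samplers that protect $H$, all randomness of the other samplers, the masks of pairs not contained in $H$, and $(B_j)_{j\ne i}$.
Its law does not depend on the inputs.
The honest uploads are uniform subject to their sum. That sum is $x_i+Z_H+B_i$ plus a function of $W$ and the other inputs.
It therefore suffices to prove privacy for $(W,\,x_i+Z_H+B_i)$.

Let $f_W$ be the conditional density of $Z_H+B_i$ given $W$. It is a mixture of translates of $\varphi$, so
\[
\kappa(f_W)\le\kappa(\varphi)<\infty,\qquad|(\log f_W)'|\le\Lambda:=\max|\varphi'/\varphi| .
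\]
By Theorem~\ref{thm:sampler}, the conditional law of $Z_H$ is within expected distance $m\eta$ of its marginal.
Hence $\kappa(f_W)\to\kappa(f_H)$ in probability as $\eta\to0$.

Change $x_i$ by $\Delta$, and put $u=\alpha(\alpha-1)\Delta^2/2$, so that $(\alpha-1)|\Delta|\le\sqrt{2u}$.
Lemma~\ref{lem:curv} and the derivative bound give
\[
e^{(\alpha-1)D_\alpha}\le\min\big\{\E e^{u\kappa(f_W)},\ e^{\Lambda\sqrt{2u}}\big\}.
\]
We need this to be at most $e^{u/\sigma^2}$. The second term suffices when $u\ge u_0:=2\Lambda^2\sigma^4$.
When $0<u\le u_0$, Jensen's inequality gives
\[
\tfrac1u\log\E e^{u\kappa(f_W)}\le\tfrac1{u_0}\log\E e^{u_0\kappa(f_W)} .
\]
The right side does not depend on $\alpha$ or $\Delta$. By bounded convergence it tends to $\kappa(f_H)<\sigma^{-2}$ as $\eta\to0$.
There are finitely many pairs $(H,i)$, so one choice of $\eta$ works for all.
\end{proof}

\section{Proof for Theorem~\ref{thm:lower}}
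\label{app:lower}

Fix one coordinate of the output, and call it $\hat S$.
Expectations and $L^2$ norms refer to the execution on the all-zero input, and we may assume that $\|\hat S\|<\infty$.
For each $H\in\cH$, choose a client in $H$ and change that coordinate of its input to $\Delta\in(0,1]$.
Let $1+L_H$ be the likelihood ratio of the resulting view to the view on the zero input.
The output is the same function of the view on both inputs. Privacy at order two and unbiasedness therefore give
\begin{equation}
\label{eq:hcr}
\E L_H=0,\qquad\|L_H\|^2\le e^{\Delta^2/\sigma^2}-1,\qquad\E[\hat SL_H]=\Delta .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Conditionally on $K_0$, take the Hoeffding decomposition $\hat S=\sum_{\cF\subseteq\cE}\hat S_\cF$.
Here $\hat S_\cF$ depends only on $K_0$ and $(K_e)_{e\in\cF}$, and it vanishes when averaged over any one $K_e$ with $e\in\cF$.
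Components with different indices are orthogonal.

The seeds disjoint from $H$ are jointly independent of the other seeds and the honest messages, on both inputs. So $L_H$ does not depend on them.
The law of $K_0$ and $(K_e)_{e\not\subseteq H}$ is the same on both inputs, so $L_H$ has conditional mean zero given these seeds.
A nonzero component of $L_H$ therefore involves no seed disjoint from $H$ and at least one seed contained in $H$.
That is, its index $\cF$ protects $H$. By \eqref{eq:hcr} and Cauchy--Schwarz,
\[
\sum_{\cF\text{ protects }H}\|\hat S_\cF\|^2\ \ge\ \frac{\Delta^2}{e^{\Delta^2/\sigma^2}-1}.
\]
Let $\Delta\to0$. The weights $w_\cF=\|\hat S_\cF\|^2/\sigma^2$ are then feasible for \eqref{eq:lp}, so $\|\hat S\|^2\ge\lambda\sigma^2$.
Summing over coordinates proves the bound.
Nothing changes if the view contains only the sum or the multiset of the honest messages, as long as the output is a function of the view.
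\end{proof}

\paragraph{Attainment with a shuffler.}
For completeness we check the shuffler entry of Table~\ref{tab:main}.
Run Algorithm 1 with singleton families only, so that each client draws its own noise, and omit the masks.
Each client splits its value into $k$ uniform additive shares on the circle and shuffles them, as in \citet{ikos}.
The first shares of all clients are shuffled together, as are the second shares, and so on.

Each client also adds a further independent noise with density $\varphi$ before splitting. We use only this noise to compare the shuffled shares with their sum.
Fix the values before this noise and let $h=|H|$.
The $h\times k$ array of honest shares has a smooth density bounded below by $(q\min\varphi)^h$ relative to the uniform law, whatever $k$ is.
Its Fourier expansion is indexed by $\nu\in\Z^h$, with rapidly decaying coefficients that do not depend on $k$.
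Terms with constant $\nu$ depend only on the sum of all shares.
In any other term, shuffling replaces a character by a product of $k$ averages of characters.
Under the uniform law these averages are independent and identically distributed, with modulus below one almost surely.
So the other terms, and their first two derivatives in the inputs, stay bounded and tend to zero in probability as $k\to\infty$.

Let $p_x$ be the density of the shuffled array as a function of one honest input $x$, after averaging over all noise.
Its logarithmic derivative in $x$ is bounded uniformly in $k$, which handles large $u$ as in Appendix~\ref{app:upper}.
For bounded $u$, Taylor's formula expresses $(\int p_x^\alpha p_{x+\Delta}^{1-\alpha}-1)/u$ as an integral of a bounded continuous function of $p$ and its first derivative.
This converges, uniformly in $x$, $\Delta$ and $\alpha$, to its value for the sum alone, which is at most $(e^{u\kappa(f_H)}-1)/u$.
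Since $\kappa(f_H)<\sigma^{-2}$, the protocol is $\sigma$-private for large $k$. The server now divides by $(1-\pi)^{2n}$, and $q$ is enlarged by $2ns$.

\section{Proof for Theorem~\ref{thm:theta}}
\label{app:theta}

\begin{proof}[Proof of the lower bound]
A seed can be drawn by one of its holders and sent to the others, so we may assume that there are only private coins.
Define $L_H$ as in \eqref{eq:hcr}.

Let $T_H$ be the transcript of all messages between $H$ and the remaining parties. We use the rectangle property.
On any finite set of inputs, the law of $T_H$ has a density $A(T_H;x_H)\,B(T_H;x_{[n]\setminus H})$ with respect to a common measure.
Given $T_H$, the rest of the view has a law that does not depend on $x_H$.
For continuous messages, the factorization is obtained by writing the law as a product of one-step kernels and dominating each kernel by its average over the inputs.

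It follows that $1+L_H$ is a ratio of two values of $A$, and so a function of $T_H$.
The same function is the likelihood ratio for the chosen change in $H$ \emph{whatever the inputs outside $H$ are}. The absolute continuity needed here follows from privacy.

Let $H$ and $H'$ be disjoint. Every message to or from $H'$ is in $V_H$, so $L_{H'}$ is a function of $V_H$.
Write $\E'$ for expectation after the change in $H$. Then
\[
\E[(1+L_H)(1+L_{H'})]=\E'[1+L_{H'}]=1,
\]
because $1+L_{H'}$ is still a likelihood ratio after that change. Hence $\E[L_HL_{H'}]=0$.
By \eqref{eq:hcr}, the vectors
\[
u_H=L_H/\|L_H\|,\qquad c=\hat S\,\sqrt{e^{\Delta^2/\sigma^2}-1}\,/\Delta
\]
satisfy \eqref{eq:theta}. Letting $\Delta\to0$ gives $\|\hat S\|^2\ge\vartheta(\cH)\sigma^2$ in every coordinate.
\end{proof}

\begin{proof}[Proof of the upper bound]
Again let $d=1$. Any missing seeds can be distributed in one extra round, so suppose that $\cE$ contains $\cH$ and all pairs.
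Let $N=|\cH|$, take an optimal solution of \eqref{eq:theta}, and let $U$ be the matrix with columns $u_H$.
For $\gamma\in(0,1)$, put
\[
\beta=U^\top c,\qquad J=(1-\gamma)U^\top U+\gamma I .
\]
Then $\beta_H\ge1$. The matrix $J\succeq\gamma I$ has unit diagonal and vanishes on disjoint pairs.
The singular value decomposition of $U$ gives $\beta^\top J^{-1}\beta\le\vartheta(\cH)/(1-\gamma)$.

\emph{The noise.}
For $\eta\in(0,1]$, let $\psi(a,b)=ab\,(1+a^2+b^2)^{-\eta}$. Let $\xi\in\R^\cH$ have density proportional to $e^{-\Phi}$, where
\[
\Phi(\xi)=\frac12\sum_H\xi_H^2+\sum_{\{H,H'\}}J_{HH'}\,\psi(\xi_H,\xi_{H'})
\]
and the second sum is over unordered pairs of distinct intersecting sets. With $r=1+a^2+b^2$,
\[
\partial_a^2\psi=-6\eta\,ab\,r^{-\eta-1}+4\eta(\eta+1)\,a^3b\,r^{-\eta-2}.
\]
So $|\partial_a^2\psi|\le7\eta$, and therefore
\begin{equation}
\label{eq:diag}
\partial_{\xi_H}^2\Phi\le1+7N\eta\quad\text{everywhere.}
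\end{equation}
The kernel $(1+a^2+b^2)^{-\eta}$ is positive semidefinite, being a mixture of the kernels $e^{-sa^2}e^{-sb^2}$.
Its diagonal entries are at most one, and raising them to one preserves positivity.
Thus $2\Phi(\xi)=\xi^\top(J\circ C)\xi$ for a correlation matrix $C=C(\xi)$, where $\circ$ is the entrywise product.
By the Schur product theorem, $\Phi(\xi)\ge\gamma\|\xi\|^2/2$.
Dominated convergence now gives $\operatorname{Cov}(\xi)\to J^{-1}$ as $\eta\to0$. Since $\Phi$ is even, $\E\xi=0$.

\emph{First upload.}
Let $\deg(H)$ be the number of other sets that meet $H$. Factor
\[
e^{-\Phi}=\prod_He^{-\left(\frac12-\frac{\deg(H)}{4N}\right)\xi_H^2}\ \prod_{\{H,H'\}}e^{-J_{HH'}\psi(\xi_H,\xi_{H'})-(\xi_H^2+\xi_{H'}^2)/(4N)} .
\]
The first product defines independent Gaussian proposals, and the proposal for $\xi_H$ is drawn from $K_H$.
Each factor in the second product is bounded, because $\psi(a,b)=o(a^2+b^2)$ at infinity.
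Scale it into $(0,1]$ and assign it to a client in $H\cap H'$.

In each of $k$ independent trials, every client uses a private coin to accept with probability equal to the product of its factors. It uploads its $k$ decisions.
The server announces the first trial accepted by everyone. In that trial, $\xi$ has density proportional to $e^{-\Phi}$.

\emph{Second upload.}
Choose a leader in each $H$, and fix $\sigma_1>\sigma$.
Let $m_{ij}=-m_{ji}\sim N(0,M^2)$ be independent pairwise masks. Client $i$ sends
\[
x_i+\sigma_1\sum_{H\text{ led by }i}\beta_H\xi_H+\sum_{j\ne i}m_{ij}.
\]
If no trial was accepted by everyone, it sends $x_i+N(0,\sigma^2)$ instead.
The server outputs the sum of the uploads, which is unbiased.
As $k\to\infty$, its variance tends to $\sigma_1^2\,\beta^\top\operatorname{Cov}(\xi)\beta$.

\emph{Privacy.}
The first round does not depend on the inputs, and the fallback is $\sigma$-private. So condition on a selected trial.
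Fix $H$, its leader $j$, and a client $i\in H$.
Give the adversary all decisions, its own coins, every proposal except the selected $\xi_H$, and every mask except $m_{ij}$.

All factors that involve $\xi_H$ belong to clients in $H$.
The conditional density of $\xi_H$ is therefore proportional to $e^{-\Phi}$ with the other coordinates fixed.
The rest of the view is a function of
\[
x_i+m_{ij}\qquad\text{and}\qquad x_i+\sigma_1\beta_H\xi_H ,
\]
where the first is omitted if $i=j$. The two noises are independent.
By Lemma~\ref{lem:curv} and \eqref{eq:diag}, changing $x_i$ by $\Delta$ gives
\[
D_\alpha\le\frac{\alpha\Delta^2}{2}\Big(\frac1{M^2}+\frac{1+7N\eta}{\sigma_1^2}\Big)\le\frac{\alpha\Delta^2}{2\sigma^2}
\]
for small $\eta$ and large $M$.
Choose $\sigma_1$ close to $\sigma$ and $\gamma$ small, then $\eta$ small, and then $M$ and $k$ large. The overhead approaches $\vartheta(\cH)$.
\end{proof}

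\section{Proof for Theorem~\ref{thm:threshold}}
\label{app:threshold}

\begin{proof}
Let $H$ be a uniform set of size $h$, let $T$ be its complement, and let $p(\cF)$ be the probability that $\cF$ protects $H$.
Averaging the constraints of \eqref{eq:lp} gives $\lambda_g\ge1/\max_\cF p(\cF)$.
Spreading weight evenly over all permutations of a maximizer gives equality.

(a) A nonempty family of singletons protects $H$ only if all its clients are honest, so $\lambda_1=n/h$.
If $h\le n/2$, the intersection graph of $\cH$ is the complement of a Kneser graph.
By Theorem 13 and the vertex-transitive product formula of \citet{lovasz}, its Lov\'asz number is $\binom nh/\binom{n-1}{h-1}=n/h$.
For $g\ge2$, Theorems~\ref{thm:lower} and~\ref{thm:theta} give $\vartheta(\cH)\le\lambda_g\le\lambda_1$.

(b) Let $\mu_j$ be the probability that $j$ given clients all lie in $T$, with $\mu_j=0$ for $j>n$.
A triangle protects $H$ with probability
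\[
p_3=1-3\mu_2+2\mu_3=\frac hn+\frac{th(h-t)}{n(n-1)(n-2)}\ \ge\ \frac hn .
\]
We show that no $\cF$ does better.
If $\cF$ contains a singleton or is a star, some particular client must be honest, so $p(\cF)\le h/n$.
If $\cF$ consists of two disjoint edges, at most one of their four endpoints may lie in $T$, so $p(\cF)\le p_3$.

In all other cases, $\cF$ contains three edges that do not form a star.
They form a triangle, a three-edge path, a two-edge path plus a disjoint edge, or three disjoint edges.
None of them may lie in $T$. By inclusion--exclusion, this has probability $1-3\mu_2$ plus, respectively,
\[
2\mu_3,\qquad2\mu_3,\qquad\mu_3+2\mu_4-\mu_5,\qquad3\mu_4-\mu_6 .
\]
Since $t<n/2$, we have $\mu_4\le\mu_3/2$, and each of these is at most $2\mu_3$.

(c) Let $T'$ be a uniform subset of $H$ of size $t$. It has the same law as $T$.
If $H$ contains a member of $\cF$, then $T'$ contains that member with probability at least $r$. Hence
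\[
1-p(\cF)\ \ge\ \Pr[T\text{ contains a member of }\cF]\ \ge\ r\,p(\cF),
\]
which gives $\lambda_g\ge1+r$.

For the other bound, let $a=(h)_g/(n)_g$, and form $\cF$ from $m=\lceil\ln(1/r)/a\rceil$ independent uniform groups of size $g$.
Each group lies in $H$ with probability $a$ and in $T$ with probability $ra$.
So protection fails with probability at most $mra+e^{-ma}\le r\,(2+\ln(1/r))$, and some outcome of $\cF$ is at least this good.

(d) If $t<\min(g,n/2)$, the groups of size $t+1$ protect every $H\in\cH$, so $\lambda_g=1$.
Otherwise (a) or (c) gives $\lambda_g>1$.
\end{proof}

\end{document}
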